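# Tuning a Linear Controller for a Noiseless Nearly Linear System Takes Θ(log(1/ε) log log(1/ε)) Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many exact state transitions are needed to find, within distance $\varepsilon$, the best linear controller for a known linear system with an unknown nonlinear perturbation whose first two derivatives are small. The cost is quadratic, has an infinite horizon, and is averaged over finitely many initial states that span the state space. Let $\Lambda=\log(1/\varepsilon)$. Gradient compensation with a single rollout horizon uses on the order of $\Lambda^2$ transitions. We show that compensating at several horizons reduces this to $O(\Lambda\log\Lambda)$. We then prove that no randomized algorithm achieves a smaller order, even if it may reset the plant to arbitrary states. The lower bound holds for every linear model whose optimal closed loop is not nilpotent and for almost every choice of the initial states. For a class of models that includes a nonempty open set, we also obtain the exact leading constant, with resets and in the limit of small perturbations.

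## 1 Introduction

Learning-based control methods differ in how much plant data they consume. Model-free methods adjust a controller from measured costs, whereas model-based methods rely on an approximate model that is free to simulate but biased. Li and Han [1] combined the two for a known linear system with a small unknown nonlinearity. Their gradient compensation (GC) algorithm follows the gradient of the cost of the linear model and occasionally corrects it with a measured gradient. They measure its efficiency in cost evaluations.

The data consumed by one evaluation, however, grows with the desired accuracy. Let $\Lambda=\log(1/\varepsilon)$. A linearly convergent method such as GC locates the optimal gain within $\varepsilon$ in $O(\Lambda)$ evaluations, and a horizon of order $\Lambda$ keeps the truncation error small enough. The total is of order $\Lambda^2$ transitions.

In this paper, we show how far this count can be reduced. Consider a noiseless plant with $n$ states, $p$ inputs, and $m$ initial states that span $\mathbb R^n$. Suppose that the nonlinearity is sufficiently small and that the optimal closed loop of the linear model has spectral radius $\rho>0$. For a fixed model and $\varepsilon\to0$, we prove the following.

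- A multi-horizon version of GC, which observes only truncated costs, needs $O(\Lambda\log\Lambda)$ transitions (Theorem 1).
- If the plant can be reset to any state, then $\frac{m(n+p+1)}{3\log(1/\theta)}\Lambda\log\Lambda+O(\Lambda)$ transitions suffice. Here $\theta>\rho$ can be taken arbitrarily close to $\rho$ as the nonlinearity becomes small (Theorem 2).
- For almost every choice of the initial states, every randomized algorithm needs $(1-o(1))\frac{m(q+1)}{3\log(1/\rho)}\Lambda\log\Lambda$ transitions, even with resets. The integer $q\in[p,n+p]$ is determined by the known data (Theorem 3).
- We have $q=n+p$ on a nonempty open set of models whenever $p\ge n\ge2$, and for some models whenever $n,p\ge2$. The two constants then agree in the limit (Proposition 1).

**Related work.** Qu et al. [2] introduced the control problem for state-dependent nonlinearities. They proved local strong convexity of the cost and a sample bound polynomial in $1/\varepsilon$. For the continuous-time linear quadratic regulator (LQR), Mohammadi et al. [3] showed that random search needs $O(\Lambda)$ evaluations with simulation time $O(\Lambda)$, which again gives the product $\Lambda^2$. We know of no smaller count for the nonlinear problem.

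Our algorithms build on known ideas. The first applies the compensation of [1] to a telescoping sum of truncated costs, in the spirit of multigrid optimization [4] and multilevel Monte Carlo [5]. Suttle et al. [6] used rollouts of dyadic lengths for stochastic policy gradients. The second corrects the dynamics separately at each time step, as do Abbeel et al. [7] and Pfrommer et al. [8]. In comparison, we let the time index determine how often a correction is renewed.

Finally, our lower bound is related to recent lower bounds for optimization from exact function values [9, 10, 11]. The closest is due to Dorn et al. [11], who hid independent directions at a sequence of scales to show that well-conditioned convex minimization takes $\Omega(\text{dimension}\times\Lambda)$ values. We borrow that idea. Our setting requires hardness at many time steps at once, and their perturbations are nested around the optimum, so that the perturbations at one time step could disclose the location needed at another. We instead place perturbations on random grids that do not depend on the optimum. Statistical lower bounds for LQR, such as those of Tu and Recht [12], are driven by noise, which is absent here.

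## 2 Background: Nonlinear optimal control with quadratic cost

Following [1], consider
$$x_{t+1}=Ax_t+Bu_t+h(x_t,u_t),\qquad u_t=-Kx_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, and $(A,B)$ is stabilizable. Write $z=(x,u)\in\mathbb R^d$ with $d=n+p$, and let $z_t^k$ be the trajectory that starts at $x_0^k$, for $k=1,\dots,m$. With $Q,R\succ0$ and $W=\operatorname{diag}(Q,R)$, the cost is
$$C(K)=\frac1m\sum_{k=1}^m\sum_{t=0}^\infty (z_t^k)^\top Wz_t^k .$$
Everything except $h$ is known. We denote the minimizer of $C$ by $K^\star$ or $K^\star(h)$, and the same sum restricted to $t<H$ by $C^H$.

When $h\equiv0$, we write $\hat C$ for the cost, $\hat K$ for the LQR gain, and $P\succ0$ for the solution of the Riccati equation. Let $F=A-B\hat K$, and let $\rho<1$ be its spectral radius. The *nominal* trajectories are $\hat x_t^k=F^tx_0^k$ and $\hat z_t^k=S_{\hat K}\hat x_t^k$, where $S_Kx=(x,-Kx)$.

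Vectors carry the Euclidean norm, gains the Frobenius norm, and other linear or bilinear maps the operator norm. The letter $c$ and the notation $O(\cdot)$ refer to constants that depend only on the known data and on fixed rates such as $\theta$. They never depend on $h$, $t$, $\varepsilon$, or the bound $\ell$ below.

## 3 Proposed framework

### 3.1 Policy optimization measured in transitions

We use the following assumptions. The third is needed only for the lower bounds.

**Assumption 1.** The map $h$ belongs to the class $\mathcal H_\ell$ of $C^2$ maps with $h(0)=0$ and $\|Dh\|,\|D^2h\|\le\ell$ everywhere.

**Assumption 2.** The initial states span $\mathbb R^n$, and $\rho>0$.

**Assumption 3.** The nominal states $\hat x_t^k$ are pairwise distinct, and $\|\hat x_t^k\|^{1/t}\to\rho$ for each $k$.

Assumption 1 is a $C^2$ version of the smallness condition in [2], with dependence on the input allowed as in [1]. When $\rho>0$, Assumption 3 excludes only a countable union of proper subspaces of tuples $(x_0^1,\dots,x_0^m)$, so it holds almost everywhere.

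**Definition 1.** A *transition* is an exact observation of $Ax+Bu+h(x,u)$ at a point $(x,u)$ chosen by the algorithm. Let $N(\varepsilon,\ell)$ be the least $N$ for which some adaptive randomized algorithm uses at most $N$ transitions and returns $K$ with $\|K-K^\star\|\le\varepsilon$, with probability at least $2/3$ for every $h\in\mathcal H_\ell$. Algorithms are Borel measurable, and computation is free.

This definition permits arbitrary resets, so a lower bound on $N$ also applies to weaker forms of access. A rollout of horizon $H$ uses $H$ transitions, and an evaluation of $C^H$ uses $mH$.

### 3.2 Two multi-horizon compensation algorithms

Li and Han write $C=\hat C+r$. We split the residual further as $r=\sum_{i\ge1}r_i$, where
$$r_i=\big(C^{2^i}-C^{2^{i-1}}\big)-\big(\hat C^{2^i}-\hat C^{2^{i-1}}\big).$$
Time $0$ contributes nothing because $z_0^k$ does not depend on $h$. Later blocks are more expensive to measure, but their gradients vary more slowly.

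Both algorithms take a rate $\theta\in(\rho,1)$ and run for $J=\lceil\Lambda/\log(1/\theta)\rceil$ stages. They use $\gamma=(\rho+\theta)/2$ and the ball $\mathcal K$ given by Lemma 1 below.

> **Algorithm 1 (multi-horizon gradient compensation).** Set $K_0=\hat K$ and $i_{\max}=\lceil\log_2J\rceil$. For $j=0,\dots,J-1$:
> 1. For each $i\in\{1,\dots,i_{\max}\}$ such that $2^i$ divides $j$, replace $\delta_i$ by a measurement of $\nabla r_i(K_j)$.
> 2. Let $K_{j+1}$ minimize $\hat C(K)+\langle\sum_i\delta_i,K\rangle$ over $\mathcal K$.

With resets, each time step can be corrected separately. The next algorithm keeps a family $g=(g_t^k)$ of affine maps, where $g_t^k$ stands in for $h$ at time $t$ of trajectory $k$. We write $C_g$ for the resulting cost. Let $\mathcal S_0=\{0,1,2,\dots\}$ and $\mathcal S_t=\{0,t,3t,6t,9t,\dots\}$ for $t\ge1$.

> **Algorithm 2 (compensation with resets).** Set $K_0=\hat K$, $g=0$, and $\tau=\gamma^{2J}$. For $j=0,\dots,J-1$:
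> 1. Simulate $K_j$ on the model $g$ to obtain points $w_t^k\in\mathbb R^d$.
> 2. For each $k$ and each $t<J$ with $j\in\mathcal S_t$, observe $h$ at $w_t^k$ and at its $d$ displacements by $\tau$ along the coordinate axes. Replace $g_t^k$ by the affine interpolant.
> 3. Let $K_{j+1}$ minimize $C_g$ over $\mathcal K$.

The intuition for the period $3t$ is as follows. An error $e$ in the gain displaces $z_t$, and hence the measured Jacobian of $h$, by about $\rho^te$. That Jacobian enters $\nabla C$ with weight about $\rho^{2t}$. A measurement at time $t$ therefore remains adequate until the error has shrunk by $\rho^{3t}$. Summing the frequencies $1/(3t)$ over $t$ gives the factor $\log\Lambda$.

## 4 Main result

### 4.1 Perturbation estimates

Fix $\gamma\in(\rho,1)$. Given $\nu>0$, call a family $g=(g_t^k)$ of $C^2$ maps *admissible* if
$$\|g_t^k(0)\|\le\nu\gamma^t,\qquad \|Dg_t^k\|\le\nu,\qquad\|D^2g_t^k\|\le\nu .$$
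When $\ell\le\nu$, every $h\in\mathcal H_\ell$ is admissible as a constant family. We write $z_t(K,g)$ for a trajectory and $Z_t(K,g)$ for its derivative in $K$, and omit $k$ when it plays no role. Part (c) below is a version of the landscape theorem of [2].

**Lemma 1.** *There are constants $\nu,\mu>0$ and a closed ball $\mathcal K$ of radius $\kappa\le1$ around $\hat K$ such that the following hold for all $K\in\mathcal K$ and all admissible $g,g'$.*

*(a) The point $z_t$ and its first two derivatives in $K$ have norm at most $c\gamma^t$.*

*(b) Let $a_t$ and $b_t$ be the largest norms, over $k$, of $g_t'-g_t$ and of its Jacobian at $z_t(K,g)$. With primes referring to $g'$,*
$$\|z_t'-z_t\|\le c\gamma^t\sum_{i<t}\gamma^{-i}a_i,\qquad \|Z_t'-Z_t\|\le c\gamma^t\sum_{i<t}(\gamma^{-i}a_i+b_i),$$
$$\|\nabla C_{g'}(K)-\nabla C_g(K)\|\le c\sum_{t\ge0}(\gamma^ta_t+\gamma^{2t}b_t).$$

*(c) We have $\mu I\preceq\nabla^2C_g\preceq cI$ on $\mathcal K$, and the minimizer of $C_g$ over $\mathcal K$ is within $\kappa/4$ of $\hat K$. If $g=h\in\mathcal H_\ell$ with $\ell\le\nu$, it is the unique global minimizer of $C$.*

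*Proof.* Fix $\gamma_1\in(\rho,\gamma)$ and a norm $|\cdot|_*$ in which $F$ has norm less than $\gamma_1$. For small $\kappa$ and $\nu$, every matrix $([A\ B]+G)S_K$ with $K\in\mathcal K$ and $\|G\|\le\nu$ has $*$-norm at most $\gamma_1$. If $y_{t+1}=F_ty_t+f_t$ with matrices $F_t$ of this form, then
$$\|y_t\|\le c\gamma_1^t\|y_0\|+c\sum_{i<t}\gamma_1^{t-i}\|f_i\|.\tag{1}$$

(a) Averaging $Dg_t$ along the segment $[0,z_t]$ puts the state equation in this form with $f_t=g_t(0)$. Hence $\|z_t\|\le c\gamma^t$. Let dots denote derivatives in a unit direction $E$, and put $M_t=[A\ B]+Dg_t(z_t)$. Then
$$\begin{aligned}\dot z_t&=S_K\dot x_t-(0,Ex_t),&\dot x_{t+1}&=M_t\dot z_t,\\ \ddot z_t&=S_K\ddot x_t-2(0,E\dot x_t),&\ddot x_{t+1}&=M_t\ddot z_t+D^2g_t(z_t)[\dot z_t,\dot z_t].\end{aligned}\tag{2}$$
Applying (1) to each line in turn proves (a). In particular, $C_g$ is $C^2$ with a bounded Hessian, and
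$$\langle\nabla C_g(K),E\rangle=\frac2m\sum_{k,t}z_t^\top W\dot z_t.\tag{3}$$

(b) Let $\Delta$ denote the primed quantity minus the unprimed one. Averaging $Dg_t'$ along $[z_t,z_t']$ and using (1) gives
$$\|\Delta z_t\|\le c\sum_{i<t}\gamma_1^{t-i}a_i.\tag{4}$$
From (2),
$$\Delta\dot x_{t+1}=M_t'S_K\Delta\dot x_t-M_t'(0,E\Delta x_t)+(\Delta M_t)\dot z_t,\qquad \|\Delta M_t\|\le b_t+\nu\|\Delta z_t\|.\tag{5}$$
The forcing term has norm at most $c(\gamma^tb_t+\|\Delta z_t\|)$. The bound on $\Delta Z_t$ follows from (1), (4), and $i\gamma_1^i\le c\gamma^i$. By (3) and (a), the gradients differ by at most $c\sum_t\gamma^t\max_k(\|\Delta z_t\|+\|\Delta Z_t\|)$. Exchanging the order of summation completes (b).

(c) The Riccati equation gives
$$z^\top Wz+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u+\hat Kx\|^2_{R+B^\top PB}.$$
Summing along trajectories shows that, for $h\in\mathcal H_\ell$ and any $K$ of finite cost,
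$$\Big|C(K)-\hat C(\hat K)-\frac1m\sum_{k,t}\|(K-\hat K)x_t^k\|^2_{R+B^\top PB}\Big|\le c\ell\,C(K).\tag{6}$$
By Assumption 2, the terms with $t=0$ add up to at least $\|K-\hat K\|^2/c$. Taking $h=0$ shows that $\nabla^2\hat C(\hat K)\succ0$. Shrink $\mathcal K$ so that $\nabla^2\hat C\succeq2\mu I$ on it.

For fixed $t$, induction in (2) shows that $(z_t,\dot z_t,\ddot z_t)$ converges to its value for $g=0$ as $\nu\to0$, uniformly in $K$, $E$, and $g$. Since (a) controls the tails, the gradient and Hessian of $C_g$ converge uniformly to those of $\hat C$. This proves the first two claims for small $\nu$. Finally, (6) gives $C(\hat K)\le\hat C(\hat K)+c\ell$. Any $K$ with $C(K)\le C(\hat K)$ therefore satisfies $\|K-\hat K\|^2\le c\ell$, and lies in $\mathcal K$ when $\nu$ is small. ∎

Let $\|h\|_{C^1}=\sup\|h\|+\sup\|Dh\|$. For $h,h'\in\mathcal H_\ell$ and $K,K'\in\mathcal K$, the lemma implies
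$$\begin{gathered}\|K^\star(h)-K^\star(h')\|\le c\|h-h'\|_{C^1},\\ \|z_t(K,h)-z_t(K',h')\|+\|Z_t(K,h)-Z_t(K',h')\|\le c\big(\|h-h'\|_{C^1}+\|K-K'\|\big).\end{gathered}\tag{7}$$

### 4.2 Number of transitions used by the algorithms

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For each $\theta\in(\rho,1)$ and all sufficiently small $\ell$, Algorithm 1 can be implemented with rollouts of linear controllers from the given initial states so that $\|K_J-K^\star\|\le\varepsilon$.*

*(a) If only truncated costs are observed, it is deterministic and uses at most $\frac{3m(np+1)}{2\log(1/\theta)}\Lambda\log_2\Lambda+O(\Lambda)$ transitions.*

*(b) If the states are recorded, it uses at most $\frac{m(n+p+1)}{\log(1/\theta)}\Lambda\log_2\Lambda+O(\Lambda)$ transitions and succeeds with probability at least $1-\varepsilon$.*

*Proof.* Let $L_i$ be the supremum of $\|\nabla r_i\|+\|\nabla^2r_i\|$ over $\mathcal K$ and $\mathcal H_\ell$. Lemma 1(a) gives $L_i\le c\gamma^{2^i}$. The proof of Lemma 1(c) shows that $L_i\to0$ as $\ell\to0$ for fixed $i$. By dominated convergence, $\sum_iL_i\theta^{-2^i}\le\mu\theta/2$ for small $\ell$.

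Suppose that every measurement has error at most $\zeta=\mu\kappa\theta^J/(8i_{\max})$. We show by induction that $\|K_j-K^\star\|\le\kappa\theta^j/4$, which holds for $j=0$ by Lemma 1(c). At stage $j$, the function minimized in step 2 has the following gradient at $K^\star$:
$$\sum_{i\le i_{\max}}\big(\delta_i-\nabla r_i(K^\star)\big)-\sum_{i>i_{\max}}\nabla r_i(K^\star).$$
Each $\delta_i$ is fewer than $2^i$ stages old, and $2^i>j$ when $i>i_{\max}$. The norm of this gradient is thus at most
$$i_{\max}\zeta+\frac\kappa4\sum_{i\le i_{\max}}L_i\theta^{j-2^i}+\sum_{i>i_{\max}}L_i\le i_{\max}\zeta+\theta^j\sum_iL_i\theta^{-2^i}.$$
Decrease $\ell$ until the last sum is at most $\mu\theta\kappa/8$. The norm is then at most $\mu\kappa\theta^{j+1}/4$, and strong convexity completes the induction. All iterates lie within $\kappa/2$ of $\hat K$.

The horizons $2^i$ of all measurements add up to at most
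$$\sum_{i\le i_{\max}}2^i(J2^{-i}+1)=J\log_2J+O(J).$$
For (a), use forward differences with a sufficiently small increment. This takes $C^{2^i}$ and $C^{2^{i-1}}$ at $np+1$ gains, or $\frac32m(np+1)2^i$ transitions per measurement.

For (b), draw $d$ independent standard Gaussian gains $E_1,\dots,E_d$ for each measurement. Roll out $K_j$ and $K_j+\tau E_1,\dots,K_j+\tau E_d$ from every initial state. The records give the values of $h$ along these trajectories. For each $(k,t)$, choose $G_t$ with $\|G_t\|\le\ell$ such that all $d$ perturbed points $z_t'$ satisfy
$$\|h(z_t')-h(z_t)-G_t(z_t'-z_t)\|\le\ell\|z_t'-z_t\|^2 .$$
Such a matrix exists because $Dh(z_t)$ qualifies. If the perturbed gains lie in $\mathcal K$, Lemma 1(a) gives $\|(G_t-Dh(z_t))Z_tE\|\le c\tau\|E\|^2$ for each sampled $E$.

The map $Z_t$ has rank at most $d$. Projecting $E_1,\dots,E_d$ onto $(\ker Z_t)^\perp$ therefore gives a standard Gaussian matrix with $d$ columns and at most $d$ rows, which has full row rank almost surely. By a union bound, we can fix $\sigma>0$ in advance so that, with probability at least $1-\varepsilon$, all these matrices have least singular value at least $\sigma$ and all sampled gains have norm at most $1/\sigma$. On this event, $\|(G_t-Dh(z_t))Z_t\|\le c\tau\sigma^{-3}$ whenever $\tau\le\kappa\sigma/2$.

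Now run the first line of (2) with $G_t$ in place of $Dh(z_t)$. By (1), the computed $\dot z_t$ has error at most $c\tau\sigma^{-3}$. The same holds for the gradient of the cost of the block, computed as in (3). A sufficiently small $\tau$ gives accuracy $\zeta$ from $m(d+1)2^i$ transitions. ∎

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For each $\theta\in(\rho,1)$ and all sufficiently small $\ell$, Algorithm 2 returns $K_J$ with $\|K_J-K^\star\|\le\varepsilon$, using at most*
$$\frac{m(n+p+1)}{3\log(1/\theta)}\Lambda\log\Lambda+O(\Lambda)$$
*transitions.*

*Proof.* Let $z_t^\star=z_t(K^\star,h)$. We show by induction that, at the start of stage $j$, the model is admissible and $\|w_t-z_t^\star\|\le c_0\gamma^t\theta^j$ for $t<J$. Lemma 1(a) supplies a constant $c_0$ for $j=0$.

A new interpolant has slope at most $\sqrt d\,\ell$ and satisfies $\|g_t(0)\|\le c\ell\|w_t\|\le c\ell\gamma^t$. The model therefore stays admissible for small $\ell$.

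For $t<J$, let $i$ be the largest element of $\mathcal S_t$ not exceeding $j$. For $t\ge1$, inspection of the cases $i=0$, $i=t$, and $i\ge3t$ gives
$$i+3t\ge j,\qquad 2i+t\ge j .$$
These inequalities also hold for $t=0$. Since $\tau\le\gamma^t\theta^i$, Taylor's theorem bounds the errors of $g_t$ and its Jacobian at $z_t^\star$ by
$$a_t\le c\ell\gamma^{2t}\theta^{2i},\qquad b_t\le c\ell\gamma^t\theta^i .$$
Consequently,
$$\sum_{t<J}(\gamma^{-t}a_t+\gamma^{2t}b_t)\le c\ell\theta^j\sum_t\big((\gamma/\theta)^t+(\gamma/\theta)^{3t}\big)\le c\ell\theta^j .$$
For $t\ge J$ we have $g_t=0$, so $a_t\le c\ell\gamma^t$ and $b_t\le\ell$. These times add at most $c\ell\gamma^{2J}$ to the gradient bound in Lemma 1(b).

It follows that $\|\nabla C_g(K^\star)\|\le c\ell\theta^j$, and hence $\|K_{j+1}-K^\star\|\le c\ell\theta^j$. Lemma 1(a) and (b) then give $\|z_t(K_{j+1},g)-z_t^\star\|\le c\ell\gamma^t\theta^j$ for $t<J$. For small $\ell$, this closes the induction and yields $\|K_J-K^\star\|\le\theta^J\le\varepsilon$.

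The number of transitions is at most
$$m(d+1)\Big(J+\sum_{t=1}^{J-1}\Big(2+\frac J{3t}\Big)\Big)=\frac{m(d+1)}3J\log J+O(J).\qquad∎$$

### 4.3 A hard family of nonlinearities

From now on, Assumptions 1–3 hold and $0<\ell\le\nu$. The lower bound depends on the number of directions in which the gain can move a late point of a trajectory at the full rate $\rho^t$. Let $\hat Z_t^k=Z_t^k(\hat K,0)$, and let $\sigma_q$ denote the $q$-th largest singular value.

**Definition 2.** The *sensitivity rank* $q$ is the largest integer such that $\liminf_{t\to\infty}\sigma_q(\hat Z_t^k)^{1/t}\ge\rho$ for every $k$.

By (2), $[\hat K\ I]\hat Z_t^kE=-E\hat x_t^k$. As a function of $E$, the right side has $p$ singular values equal to $\|\hat x_t^k\|$. Hence $p\le q\le n+p$.

We first show that $h$ can be modified independently near different nominal points.

**Lemma 2.** *There is $a\in(0,1)$ such that $\|\hat x_t^k\|\ge a^{t+1}$ and $\|\hat x_t^k-\hat x_{t'}^{k'}\|\ge a^{t+1}$ whenever $(k,t)\ne(k',t')$.*

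*Proof.* Let $\Pi$ be the spectral projection of $F$ associated with its nonzero eigenvalues. For $(k',i)\ne(k,0)$, the vector $\Pi(x_0^k-\hat x_i^{k'})$ is nonzero, since otherwise $\hat x_n^k=\hat x_{n+i}^{k'}$. It tends to $\Pi x_0^k\ne0$ as $i\to\infty$, so these vectors are bounded away from zero. For $t'\ge t$,
$$\Pi(\hat x_t^k-\hat x_{t'}^{k'})=F^t\Pi(x_0^k-\hat x_{t'-t}^{k'}),$$
and $F$ is invertible on the range of $\Pi$. This gives the bound $a^{\min(t,t')+1}$ for all distinct pairs. Letting $t'\to\infty$ gives the bound on $\|\hat x_t^k\|$. ∎

Fix $0<\beta<\beta_1<\rho$. All statements below concern sufficiently large $\Lambda$. Set
$$t_0=\lceil\log^2\Lambda\rceil,\qquad T=\lfloor\Lambda/\log^2\Lambda\rfloor,\qquad \eta=e^{-\Lambda/\log\Lambda},$$
$$s_{t,j}=\eta\beta^{3tj},\qquad J_t=\Big\lfloor\frac{\Lambda-\Lambda/\log\Lambda}{3t\log(1/\beta)}\Big\rfloor\qquad(t_0\le t\le T).$$
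Then $1\le J_t\le\Lambda$ and $s_{t,J_t}\ge\varepsilon$. Also, $\eta=o(b^T)$ for every fixed $b\in(0,1)$.

A *layer* is a triple $(k,t,j)$ with $t_0\le t\le T$ and $0\le j<J_t$. Let $V_t^k\subseteq\mathbb R^d$ be spanned by the top $q$ left singular vectors of $\hat Z_t^k$, and let $v_t^k=P\hat x_{t+1}^k/\|P\hat x_{t+1}^k\|$. Choose a smooth function $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$, equals $1$ at points of this cube whose distance from the boundary is at least $1/\Lambda$, and satisfies $\|D\psi\|\le c\Lambda$ and $\|D^2\psi\|\le c\Lambda^2$.

For each layer, independently, tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $s=s_{t,j}$. Keep the cubes that meet the closed ball of radius $\eta$ around $\hat z_t^k$. Give each of them an independent *coefficient* $(\alpha,\xi)$, uniform in the unit ball of $\mathbb R\times V_t^k$. The cube with center $w$ contributes the function
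$$z\longmapsto\Lambda^{-4}s^2\,\psi(y)\,(\alpha+\xi^\top y)\,v_t^k,\qquad y=(z-w)/s.\tag{8}$$
Let $h$ be the sum of all contributions.

The following facts hold for every choice of shifts and coefficients. One layer has $C^1$ norm at most $c\Lambda^{-3}s$ and second derivative at most $c\Lambda^{-2}$. The layers belonging to $(k,t)$ are supported in the ball $U_t^k$ of radius $(1+\sqrt d)\eta$ around $\hat z_t^k$. By Lemma 2, these balls are disjoint and exclude the origin. Therefore
$$\|h\|_{C^1}\le c\Lambda^{-2}\eta,\qquad\|D^2h\|\le c/\Lambda,\qquad h\in\mathcal H_\ell .$$
By (7), if $K$ lies on the segment between the optimal gains of two such functions, then
$$\|K-\hat K\|\le\eta,\quad\|z_i^k(K,h)-\hat z_i^k\|\le\eta,\quad\|Z_i^k(K,h)-\hat Z_i^k\|\le\eta\quad\text{for all }k,i.\tag{9}$$
By Lemma 2 again, these trajectories visit $U_t^k$ only at the index $(k,t)$.

Write $z_t^{k\star}(h)=z_t^k(K^\star(h),h)$. The next lemma shows that changing the coefficient of the cube containing this point must move the point.

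**Lemma 3.** *Let $h$ and $h'$ differ only in the coefficient of one cube of layer $(k,t,j)$, by an amount $(\alpha,\xi)$ with $|\alpha|\le\sqrt d\|\xi\|$. Suppose $z_t^{k\star}(h)$ lies in that cube at distance more than $s/\Lambda$ from its boundary, where $s=s_{t,j}$. Then*
$$\min\big\{\|K^\star(h')-K^\star(h)\|,\ \|z_t^{k\star}(h')-z_t^{k\star}(h)\|\big\}\ge c^{-1}\Lambda^{-4}\beta_1^{3t}s\|\xi\|.$$

*Proof.* Put $\chi=\Lambda^{-4}s\xi$, $e=\eta\|\chi\|$, $v=v_t^k$, $K=K^\star(h)$, and $K'=K^\star(h')$. We first compare $h$ and $h'$ at the same gain $K$, using the notation of (4) and (5).

At $z_t^k(K,h)$, the difference $h'-h$ has norm $O(e)$ and Jacobian exactly $v\chi^\top$. It vanishes near all other trajectory points. Thus only trajectory $k$ changes, and only after time $t$. Equations (4), (5), and (9) give
$$\sum_i\|\Delta z_i\|=O(e),\qquad \Delta\dot x_{t+1}=v\,\chi^\top\hat Z_tE+O(e),$$
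$$\Delta\dot x_{i+1}=M_i'S_K\Delta\dot x_i+O(\|\Delta z_i\|)\qquad(i>t).$$
By (1), $\sum_i\|\Delta\dot x_i\|=O(\|\chi\|)$. Since $M_i'S_K=F+O(\eta)$, a second application of (1) yields
$$\sum_{i>t}\big\|\Delta\dot z_i-S_{\hat K}F^{i-t-1}v\,\chi^\top\hat Z_tE\big\|=O(e).$$
Substitute these estimates into (3). Using (9), $\nabla C_h(K)=0$, and $P=\sum_{i\ge0}(S_{\hat K}F^i)^\top WS_{\hat K}F^i$, we obtain
$$\nabla C_{h'}(K)=\lambda\hat Z_t^\top\chi+O(e),\qquad \lambda=\tfrac2m\hat x_{t+1}^\top Pv=\tfrac2m\|P\hat x_{t+1}\|.$$

Since $\nabla C_{h'}(K')=0$, we have $K-K'=\bar H^{-1}\nabla C_{h'}(K)$, where the averaged Hessian $\bar H$ satisfies $\mu I\preceq\bar H\preceq cI$. Hence $\|K-K'\|=O(\|\chi\|)$ and
$$\chi^\top\hat Z_t(K-K')\ge c^{-1}\lambda\|\hat Z_t^\top\chi\|^2-c\eta\|\chi\|^2 .$$
Assumption 3 and Definition 2 give $\lambda\,\sigma_q(\hat Z_t)^2\ge\beta_1^{3t}$ for $t\ge t_0$. Since $\chi\in V_t^k$ and $\eta=o(\beta_1^{3T})$, it follows that
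$$\|\hat Z_t(K-K')\|\ge c^{-1}\beta_1^{3t}\|\chi\|.$$
The bound on $\|K-K'\|$ follows because $\|\hat Z_t\|\le c$. For the other bound, note that $z_t(K,h)=z_t(K,h')$. Thus (9) gives $z_t(K',h')-z_t(K,h)=\hat Z_t(K'-K)+O(e)$, and the error term is again negligible. ∎

### 4.4 Number of transitions needed by any algorithm

Associate with layer $(k,t,j)$ the *shell*
$$\big\{z:\ \sqrt d\,s_{t,j+1}<\|z-z_t^{k\star}(h)\|\le\sqrt d\,s_{t,j}\big\}\subseteq U_t^k .$$
The shells are pairwise disjoint. An algorithm *succeeds* if its output is within $\varepsilon$ of $K^\star(h)$.

**Lemma 4.** *Fix a layer and a deterministic algorithm with a finite budget. The probability that the algorithm succeeds while making at most $q$ queries in the shell of this layer is at most $c/\Lambda$.*

*Proof.* Let $s=s_{t,j}$, and let $h^-$ be $h$ with this layer removed. Let $\mathcal Q$ be the cube of the layer that contains $z^-=z_t^{k\star}(h^-)$. By (9), it is one of the kept cubes.

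The shift of the grid is independent of $z^-$. Except with probability $4d/\Lambda$, the point $z^-$ is therefore at distance at least $2s/\Lambda$ from the boundary of $\mathcal Q$. Assume this is so. By (7), $\|z_t^{k\star}(h)-z^-\|\le c\Lambda^{-3}s$. Hence $z_t^{k\star}(h)$ lies more than $s/\Lambda$ inside $\mathcal Q$, whatever the coefficients of the layer are.

Condition on all shifts and on all coefficients other than the coefficient $\omega=(\alpha,\xi)$ of $\mathcal Q$. The choice of $\mathcal Q$ did not involve the coefficients of this layer, so $\omega$ is still uniform in a unit ball of dimension $q+1$. The answer to a query outside $\mathcal Q$ does not depend on $\omega$. By (8), the answer to a query inside $\mathcal Q$ is determined by the linear functional $\omega\mapsto\alpha+\xi^\top y$.

Run the algorithm. If it makes fewer than $q$ queries in $\mathcal Q$, append fictitious queries at the center. At the $i$-th query in $\mathcal Q$, for $i\le q$, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ so that the functional of this query is represented by a vector in the span of $e_1,\dots,e_i$. Complete the orthonormal basis with $e_{q+1}$, and put $\omega_i=\langle\omega,e_i\rangle$.

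Each $e_i$ can be chosen as a measurable function of $\omega_1,\dots,\omega_{i-1}$. The map $\omega\mapsto(\omega_1,\dots,\omega_{q+1})$ is then a composition of orthogonal transformations of the later coordinates, each depending only on the earlier coordinates. It preserves the norm and, by Fubini's theorem, Lebesgue measure. Thus $(\omega_1,\dots,\omega_{q+1})$ is uniform in the unit ball.

The numbers $\omega_1,\dots,\omega_q$ determine the run up to termination or up to the location of the $(q+1)$-st query in $\mathcal Q$, whichever comes first. The cube has diameter $\sqrt d\,s$ and contains $z_t^{k\star}(h)$. The event in the lemma therefore requires one of the following.

- The algorithm makes at most $q$ queries in $\mathcal Q$, and its output is within $\varepsilon\le s_{t,j+1}$ of $K^\star(h)$.
- It makes at least $q+1$ queries in $\mathcal Q$, and one of the first $q+1$ is within $\sqrt d\,s_{t,j+1}$ of $z_t^{k\star}(h)$.

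Fix $\omega_1,\dots,\omega_q$. This fixes the output in the first case and the $q+1$ query points in the second. The difference $(\Delta\alpha,\Delta\xi)$ of two remaining values of $\omega$ is annihilated by the first functional, so $|\Delta\alpha|\le\sqrt d\|\Delta\xi\|$. By Lemma 3, each of the at most $q+1$ proximity conditions confines $\omega_{q+1}$ to a set of diameter at most
$$c\Lambda^4\beta_1^{-3t}\,\frac{s_{t,j+1}}{s_{t,j}}=c\Lambda^4(\beta/\beta_1)^{3t}\le\frac1\Lambda,$$
where we used $t\ge\log^2\Lambda$. Integrating over $\omega_1,\dots,\omega_q$ proves the lemma. ∎

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\ell>0$ is sufficiently small. Then*
$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon,\ell)}{\Lambda\log\Lambda}\ge\frac{m(q+1)}{3\log(1/\rho)}.$$
*More strongly, fix any $c_\star$ smaller than the right side. Every randomized algorithm that uses at most $c_\star\Lambda\log\Lambda$ transitions has success probability $O(1/\Lambda)$ on some $h\in\mathcal H_\ell$, where the constant may depend on $c_\star$.*

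*Proof.* Choose $\beta<\rho$ with $c_\star<m(q+1)/(3\log(1/\beta))$. Since $\sum_{t=t_0}^T1/t\sim\log\Lambda$, the number of layers is
$$\Gamma=m\sum_{t=t_0}^TJ_t\sim\frac{m\Lambda\log\Lambda}{3\log(1/\beta)} .$$
Thus, for some fixed $b>0$ and all large $\Lambda$, the budget is at most $(1-b)(q+1)\Gamma$. The shells are disjoint, so on every run at least $b\Gamma$ of them contain at most $q$ queries.

Fix the random seed of the algorithm and sum Lemma 4 over the layers. This gives
$$b\Gamma\Pr(\text{success})\le c\Gamma/\Lambda .$$
After averaging over the seed, some realization of $h$ has success probability at most $c/(b\Lambda)$. ∎

Theorems 1–3 show that $N(\varepsilon,\ell)=\Theta(\Lambda\log\Lambda)$, and that this order is attained from truncated costs alone. The same construction shows that local policy search cannot attain it with a single horizon.

**Corollary 1.** *In addition to the hypotheses of Theorem 3, suppose $F$ is invertible. There is a neighborhood of $\hat K$ with the following property. Suppose an algorithm only rolls out gains in this neighborhood from the given initial states, always with one horizon $H$ chosen in advance. If it succeeds with probability at least $2/3$ on all of $\mathcal H_\ell$, then it uses $\Omega(\Lambda^2/\log^4\Lambda)$ transitions.*

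*Proof.* For gains in a small neighborhood and $h$ in the hard family, we have $b|x_t|_*\le|x_{t+1}|_*\le\gamma_1|x_t|_*$ with a fixed $b>0$. By Lemma 4, some rollout enters $U_T^1$ with positive probability. States in this ball have norm at most $c\gamma^T$, so $H\ge T/c$.

By Lemma 2, $|x|_*$ varies on $U_{t_0}^1$ by a factor $1+o(1)$. Each rollout therefore visits this ball at most once. With at most $J_{t_0}/2$ rollouts, at least half of its shells would be empty, and summing Lemma 4 over its shells would bound the success probability by $2c/\Lambda$. The budget is thus at least $HJ_{t_0}/2=\Omega(\Lambda^2/\log^4\Lambda)$. ∎

## 5 Examples with a sharp constant

The constants in Theorems 2 and 3 differ, as $\theta\downarrow\rho$, by a factor of at most $(n+p+1)/(p+1)$. For the dimensions $n=4$ and $p=3$ used in the experiments of [1], this factor is $2$. We now give models for which there is no gap.

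**Proposition 1.** *Suppose Assumptions 2 and 3 hold, $F$ has distinct eigenvalues, and each $x_0^k$ has a nonzero component along every eigenvector. Then $q=n+p$ in each of the following cases.*

*(a) $\operatorname{rank}B=n$, and at least two eigenvalues of $F$ have modulus $\rho$.*

*(b) $(A,B)$ is controllable, $\operatorname{rank}B\ge2$, and all eigenvalues of $F$ have modulus $\rho$.*

*In these cases,*
$$\lim_{\ell\downarrow0}\liminf_{\varepsilon\to0}\frac{N(\varepsilon,\ell)}{\Lambda\log\Lambda}=\lim_{\ell\downarrow0}\limsup_{\varepsilon\to0}\frac{N(\varepsilon,\ell)}{\Lambda\log\Lambda}=\frac{m(n+p+1)}{3\log(1/\rho)} .$$

*Proof.* By (2), after a fixed invertible change of coordinates in $\mathbb R^d$, the map $\hat Z_t$ sends $E$ to $(\sum_{s<t}F^{t-1-s}BE\hat x_s,\ E\hat x_t)$. Its adjoint sends $(a,b)$ to
$$Y=\sum_{s<t}B^\top(F^\top)^{t-1-s}a\,\hat x_s^\top+b\,\hat x_t^\top .$$
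It suffices to prove $\|Y\|\ge c^{-1}\rho^t\|(a,b)\|$ for large $t$.

Write $x_0=\sum_jv_j$ and $a=\sum_ia_iw_i$, where $Fv_j=\lambda_jv_j$ and $F^\top w_i=\lambda_iw_i$. Put $f_i=B^\top w_i$ and $\mathcal D=\{j:|\lambda_j|=\rho\}$. The $v_j$ form a basis, so $Y=\sum_jy_jv_j^\top$ with $\|y_j\|\le c\|Y\|$. For $j\in\mathcal D$, summing the geometric series gives
$$\lambda_j^{-t}y_j=\frac{ta_j}{\lambda_j}f_j+\sum_{i\ne j}a_i\frac{1-(\lambda_i/\lambda_j)^t}{\lambda_j-\lambda_i}f_i+b .$$
Set $\tilde a_i=ta_i$ for $i\in\mathcal D$ and $\tilde a_i=a_i$ otherwise. As $t\to\infty$, the right sides converge, as linear functions of $(\tilde a,b)\in\mathbb C^d$, to
$$\frac{\tilde a_j}{\lambda_j}f_j+\sum_{i\notin\mathcal D}\frac{\tilde a_i}{\lambda_j-\lambda_i}f_i+b\qquad(j\in\mathcal D).\tag{10}$$
Since $|\tilde a_i|\ge|a_i|$, the desired bound follows if this limiting map is injective. Suppose that all expressions in (10) vanish.

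In case (a), the $f_i$ are linearly independent. Subtracting the expressions for distinct $j,j'\in\mathcal D$ gives $\tilde a_j=\tilde a_{j'}=0$ and $\tilde a_i=0$ for $i\notin\mathcal D$. Hence $\tilde a=0$ and $b=0$.

In case (b), the sum in (10) is empty, so $b$ is a multiple of every $f_j$. The $f_j$ span a space of dimension at least two, so $b=0$. Each $f_j$ is nonzero by the Hautus controllability test, so $\tilde a=0$.

The limits now follow from Theorems 2 and 3. ∎

**Example 1.** Take any $B$ and any $F$ with $\|F\|<1$. For $R$ a large multiple of the identity, put
$$\hat K=R^{-1}B^\top F,\qquad A=F+B\hat K,\qquad Q=I-F^\top F-\hat K^\top R\hat K\succ0 .$$
Then $P=I$ solves the Riccati equation, and $F$ is the optimal closed loop. Taking $F$ to be $\rho$ times a cyclic permutation matrix, with a generic $B$, realizes case (b) for all $n,p\ge2$.

**Example 2.** Let $p\ge n\ge2$. Consider the models in which $B$ has rank $n$, the eigenvalues of $F$ are distinct, and those of largest modulus form one nonreal conjugate pair. They form an open set of data $(A,B,Q,R)$, which is nonempty by the construction in Example 1. For each of them, case (a) applies for almost every choice of $m\ge n$ initial states.

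## 6 Conclusion

We have shown that, under Assumptions 1–3 and for a sufficiently small nonlinearity, the policy optimization problem of Li and Han requires $\Theta(\Lambda\log\Lambda)$ exact transitions. Their compensation idea attains this order once it is applied separately to each dyadic block of time. State observations, resets, and randomization can improve only the constant.

The results are asymptotic in $\varepsilon$ for a fixed linear model and assume noiseless observations. The lower bound uses nonlinearities that may depend on the input and that have no uniform bound on their third derivatives. The exact constant remains open when $q<n+p$, and also when resets are unavailable.

## References

[1] Y. Li and S. Han. Accelerating model-free policy optimization using model-based gradient: A composite optimization perspective. arXiv:2203.11424, 2022.

[2] G. Qu, C. Yu, S. Low, and A. Wierman. Combining model-based and model-free methods for nonlinear control: A provably convergent policy gradient approach. arXiv:2006.07476, 2020.

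[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović. Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem. arXiv:1912.11899, 2019.

[4] S. G. Nash. A multigrid approach to discretized optimization problems. *Optimization Methods and Software*, 14, 2000.

[5] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[6] W. A. Suttle, A. S. Bedi, B. Patel, B. M. Sadler, A. Koppel, and D. Manocha. Beyond exponentially fast mixing in average-reward reinforcement learning via multi-level Monte Carlo actor-critic. arXiv:2301.12083, 2023.

[7] P. Abbeel, M. Quigley, and A. Y. Ng. Using inaccurate models in reinforcement learning. In *International Conference on Machine Learning*, 2006.

[8] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619, 2023.

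[9] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[10] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[11] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[12] S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. arXiv:1812.03565, 2018.
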